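# Provable Load Balancing by SignGD: Tight Rates for Auxiliary-Loss-Free Expert Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many mixture-of-experts language models balance their experts with a sign rule: after each batch, the routing bias of an expert moves down by a fixed step if it was overloaded, and up if it was underloaded. Existing theory does not say how fast this rule balances every expert on random batches. We determine its worst-case rate. Suppose there are $d$ experts, each batch supplies $L$ tokens per expert on average, and loads have sensitivity $\beta$ to the biases. With the best constant step size, bringing every expected load within relative error $\epsilon$ of its target takes

$$
\widetilde\Theta\left(\frac{\beta}{\epsilon}\left[\frac1{\epsilon^2L}+\min\left\{(\epsilon^2L)^{1/4},\sqrt d\right\}\right]\right)
$$

steps. The upper bound covers top-$K$ routing with arbitrarily correlated expert scores and needs no strong convexity. The lower bound already holds for $K=1$. Thus the rule reaches any accuracy even with one token per expert, and batches beyond $L\approx\epsilon^{-2}$ make it slower in the worst case. A small dead zone removes this slowdown. The analysis builds on the $\ell_\infty$ radius argument of Yadav, Xie, Wang and Li for SignGD on the softmax unigram model.

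## 1 Introduction

Sparse mixture-of-experts (MoE) layers are a standard way to scale language models (Fedus et al., 2022). A router sends each token to a few experts, and its choices must be balanced: the busiest expert delays the layer, while a starved expert is undertrained. Wang et al. (2024) proposed adding a bias to each expert's score and updating it by the sign of the load error. This *auxiliary-loss-free* rule was used to train DeepSeek-V3 (DeepSeek-AI, 2024). Later models have softened the sign (Singh et al., 2026) or decayed its step (Reflection Team, 2026) because of concerns about its behavior near balance.

Theory offers limited guidance on these concerns. Han and Zhong (2025) prove approximate balance when the token scores stay fixed. For random batches, they bound the regret of a gradient version of the rule through strong convexity. Generic analyses of sign methods control the average gradient coordinate, so they lose a factor of $d$ when applied to the worst expert. The basic question has therefore remained open:

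> *How many steps does the sign rule need to balance every expert, and how does this depend on the batch size?*

Our starting point is the analysis by Yadav et al. (2025) of sign gradient descent (SignGD) on the softmax unigram model. They show that sign steps keep the *span* of the logit errors bounded. Convexity and the $\ell_\infty$ smoothness of log-sum-exp then turn this radius bound into a rate that is polylogarithmic in the dimension. Expert biases play the role of their logits, with the softmax replaced by an arbitrary top-$K$ router.

Two new arguments are needed to control every expert. With large batches, almost all biases can drift together, which prevents a starved expert from catching up. We measure this effect by comparing the rule with periodic schedules. With small batches, individual signs are mostly noise. We handle this by applying the radius-to-rate argument only to the load above a threshold, and then raising the threshold.

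Our results are the following.

1. In Section 3, we identify the rule with SignSGD on a convex submodular objective, extend the span bound to top-$K$ routing, and state the complexity up to logarithmic factors (Theorem 3.5).
2. In Section 4, we treat large batches. We construct a rotating overload that slows the rule by a factor of about $\min\{(\epsilon^2L)^{1/4},\sqrt d\}$ (Theorem 4.1), and prove that nothing worse can happen (Theorem 4.3). A dead zone restores an $O(\beta/\epsilon)$ rate (Corollary 4.4).
3. In Section 5, we treat small batches and prove matching bounds of order $\beta/(\epsilon^3L)$ (Theorems 5.1 and 5.4). Section 6 extends the upper bound to a slowly changing router.

## 2 Related Work

**Load balancing in MoE layers.** Earlier methods use an auxiliary loss (Fedus et al., 2022) or solve an assignment problem for each batch (Lewis et al., 2021). The closest work is Han and Zhong (2025), who interpret the sign rule as a primal–dual method for that assignment problem. Our objective is the population version of their dual. For $K=1$ it is also the dual of semi-discrete optimal transport, for which Genevay et al. (2016) study SGD. To our knowledge, neither a rate for the worst expert under random batches nor a matching lower bound was known for the sign rule.

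**Sign-based optimizers.** SignSGD can fail on convex problems (Karimireddy et al., 2019). Convergence results assume growing batches or symmetric noise (Bernstein et al., 2018), or that each sign is correct with probability above one half (Safaryan and Richtárik, 2021). Binomial loads need not satisfy these conditions near balance. The stochastic bound of Yadav et al. (2025) without momentum has a noise term that does not decrease with the horizon. In our setting, the bias of the sign at balance is the same for every expert and cancels from the routing decision.

**Monotone dynamics.** Maximum principles for substitutable goods go back to Arrow et al. (1959); see also Crandall and Tartar (1980). That a fixed-step sign update stays near its target once it gets there is known from power control (Sung and Wong, 1999) and proportional allocation (Agrawal et al., 2018). We use this observation in Section 4, where our contribution is the time needed to get there. Our periodic orbits resemble those of parallel chip-firing (Levine, 2011), and we find schedules by a monotone adjustment like that of Kelso and Crawford (1982). Lemma 5.2 is an $\ell_\infty$ counterpart of the Hilbert-space smoothing estimate of Brezis (1973), proved by a level-set iteration in the style of De Giorgi (1957).

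## 3 Towards a Model of Load Balancing: From the Softmax Unigram Model to Top-$K$ Routing

**Notation.** The span of $v\in\mathbb R^d$ is $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$. Inequalities, $\vee$, $\wedge$ and scalar functions act coordinate-wise, and $\operatorname{sign}(0)=0$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $1\le K\le d/2$, $\beta\ge1$, $0<\epsilon\le1/2$, and

$$
\ell=\log(\beta d/\epsilon).
$$

A tilde hides powers of $\ell$.

### 3.1 The Sign Rule

A token is a score vector $s\in[0,1]^d$ drawn from a distribution $\mathcal D$. This range matches sigmoid and softmax gates. Given biases $b$, the token goes to $\operatorname{Top}(s+b)$, the set of the $K$ largest coordinates, with ties broken by index. Define the relative loads, their errors, and the violation by

$$
r_i(b)=\frac dK\Pr[i\in\operatorname{Top}(s+b)],\qquad g(b)=r(b)-\mathbf 1,\qquad V(b)=\|g(b)\|_\infty .
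$$

Then $\sum_ig_i=0$ and $V\le d$. The violation bounds the population version $\max_ig_i$ of the MaxVio metric of Wang et al. (2024), and it also detects starved experts.

A batch has $B$ tokens, and the target load $L=BK/d$ is a positive integer. We write $\delta=1/(4\sqrt L)$ for the scale of the sampling noise.

> **Algorithm 1: Auxiliary-loss-free load balancing** (Wang et al., 2024)
>
> Start from $b_0=0$ with step size $\eta$. For $t=0,1,\dots$:
>
> 1. Draw $B$ independent tokens and route them with biases $b_t$.
> 2. Let $A_{t,i}$ be the number sent to expert $i$, and set $\xi_{t,i}=\operatorname{sign}(A_{t,i}-L)$.
> 3. Set $b_{t+1}=b_t-\eta\xi_t$.

If all tokens have the same scores, no bias can balance them. Our only assumption on $\mathcal D$ limits how abruptly a load can change.

**Definition 3.1 (Regular router).** The distribution $\mathcal D$ is *$\beta$-regular* if $h\mapsto\log(1+r_i(b+he_i))$ is $\beta$-Lipschitz for every $b$ and $i$.

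For an example, call $\zeta$ a *$\beta$-noise* if its coordinates are independent with

$$
\Pr[\zeta_i>a]=(1+1/d)e^{-\beta a}-1/d,\qquad 0\le a\le\log(d+1)/\beta. \tag{1}
$$

The logarithm of $\Pr[\zeta_i>a]+1/d$ is $\beta$-Lipschitz on $\mathbb R$. This property survives mixing and adding nonnegative constants. Hence scores $\mu+\zeta$ are $\beta$-regular for every random $\mu$ independent of $\zeta$. Definition 3.1 imposes no lower bound on the sensitivity, so loads may be constant on large regions.

### 3.2 The Geometry of Routing

Algorithm 1 is SignSGD on

$$
\boxed{\,F(b)=\frac dK\,\mathbb E\max_{|S|=K}\sum_{i\in S}(s_i+b_i)-\sum_ib_i\,}
$$

For $K=1$ and independent Gumbel scores, which are unbounded, $F/d$ is the softmax unigram objective with a uniform target, up to an additive constant. The following properties hold for every regular router.

**Lemma 3.2 (Routing geometry).**

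(a) If $v_i\le\min_jv_j+h$, every token that selects $i$ at $b+v$ also selects it at $b+he_i$. If $v_i\ge\max_jv_j-h$, every token that selects $i$ at $b-he_i$ also selects it at $b+v$. Consequently,

$$
|\log(1+r_i(b+v))-\log(1+r_i(b))|\le\beta\operatorname{sp}(v). \tag{2}
$$

(b) The function $F$ is convex, invariant under adding multiples of $\mathbf 1$, and has gradient $g$. It is submodular: $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$.

(c) There is a $b^\star$ with $g(b^\star)=0$ and $\operatorname{sp}(b^\star)\le2$.

The next lemma is the routing analogue of the span recursion of Yadav et al. (2025).

**Lemma 3.3 (Span bound).** For arbitrary batches, $\operatorname{sp}(b_{t+1})\le\max\{\operatorname{sp}(b_t),2+2\eta\}$. In particular, $\operatorname{sp}(b_t)\le3$ for all $t$ if $\eta\le1/2$.

The expected sign depends on an expert only through its load. For $X_a\sim\operatorname{Bin}(B,(1+a)K/d)$, put $\psi(a)=\mathbb E\operatorname{sign}(X_a-L)$. Then $\mathbb E[\xi_t\mid b_t]=\psi(g(b_t))$.

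**Lemma 3.4 (Response of the sign).** The function $\psi$ is nondecreasing. There are absolute constants $0<c_0\le1\le C_0$ such that:

(a) $(2+a)\psi'(a)\le C_0\sqrt L$ for all $a$;

(b) $\psi'(a)\ge c_0\sqrt L$ for $|a|\le\delta$;

(c) $\Pr[X_a<L]\ge c_0$ for $a\le\delta$, and $\Pr[X_a>L]\ge c_0$ for $a\ge-\delta$.

These three lemmas are proved in Appendix A.

### 3.3 The Complexity of Balancing

Fix $d,K,L,\beta,\epsilon$. A pair $(\eta,T)$ is *successful* if $\mathbb EV(b_t)\le\epsilon$ for every $t\ge T$ and every $\beta$-regular $\mathcal D$. Let $T^\star$ be the smallest $T$ in a successful pair. Our lower bounds assume

$$
K=1,\qquad\beta\ge16\log(d+1),\qquad\epsilon\le c. \tag{H}
$$

The condition on $\beta$ is mild. For $K=1$, the load $r_i(he_i)$ rises from $0$ to $d$ as $h$ crosses $[-1,1]$, so every regular router has $\beta\ge\frac12\log(d+1)$.

**Theorem 3.5 (Complexity of the sign rule).** Let

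$$
\Gamma=\frac{\beta}{\epsilon}\left[\frac1{\epsilon^2L}+\min\left\{(\epsilon^2L)^{1/4},\sqrt d\right\}\right].
$$

Then $T^\star\le C\ell^{11}\,\Gamma$. Under (H), also $T^\star\ge c\,\ell^{-1/4}\,\Gamma$.

The next two sections explain the two terms, and Appendix E combines them. We have not optimized the powers of $\ell$.

## 4 Large-Batch Analysis

### 4.1 Failure of Exact Signs: The Rotating Overload Bottleneck

A starved expert raises its bias at every step. This helps only if its competitors do not rise with it. Consider $m$ similar experts that share a small pool of tokens. The current favorite takes the pool, becomes overloaded, and moves down, which passes the pool to the next expert. Each member is slightly underloaded in $m-1$ of every $m$ steps. The starved expert therefore gains only $2\eta/m$ per step.

This pattern persists when the batch is large enough to resolve the slight underload. That requires a pool of relative size about $m/\sqrt L$. The pool must switch experts within a bias interval of about $\eta/m$, so regularity allows $m\approx(\beta\eta\sqrt L)^{1/2}$.

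**Theorem 4.1 (Large-batch lower bound).** Under (H), every successful pair satisfies

$$
T\ge c\,\frac\beta\epsilon\min\left\{(\epsilon^2L/\ell)^{1/4},\sqrt d\right\}.
$$

The proof is in Appendix D.2.

### 4.2 Success of the Sign Rule

To match this bound, we must rule out all slower trajectories, including irregular ones. The shifted iterates $x_t=b_t+t\eta\mathbf 1$ never decrease, and an expert with $g_i\le\delta$ moves up with constant probability. By Lemma 3.2(a), these iterates keep pace with any schedule that raises only such experts, up to a logarithmic delay. It therefore suffices to construct one fast schedule.

**Lemma 4.2 (Fast periodic schedules).** Suppose $\beta\eta\le1/2$. Let $\theta\in(0,1)^d$ have mean $\bar\theta$, and let $P\ge2$ be an integer with $P^2\ge24\beta\eta/\bar\theta$. There is a nondecreasing sequence $(y_k)$ in $\eta\mathbb Z^d$ such that $y_{k+P}=y_k+\eta\mathbf 1$, $\operatorname{sp}(y_k)\le4$, and

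$$
y_{k+1,i}\ne y_{k,i}\quad\Longrightarrow\quad g_i(y_k)\le\theta_i .
$$

There is also a nonincreasing sequence with the same properties after replacing $\eta\mathbf 1$ by $-\eta\mathbf 1$ and the conclusion by $g_i(y_k)\ge-\theta_i$.

The square on $P$ produces the exponent $1/4$. One factor of $P$ arises because only a $1/P$ fraction of the experts moves in an average step. The other arises because a token's selection cutoff rises by only $\eta/P$ in an average step.

**Theorem 4.3 (Large-batch upper bound).** Let $\mathcal D$ be $\beta$-regular, $L\ge C\ell/\epsilon^2$ and $\eta=\epsilon/(16\beta)$. Then $\Pr[V(b_t)>\epsilon]\le e^{-\ell}$ for every

$$
t\ge C\ell\,\frac\beta\epsilon\min\left\{(\epsilon^2L)^{1/4},\sqrt d\right\}.
$$

### 4.3 A Dead Zone as a Remedy

The bottleneck arises because tiny load errors cause full-size steps. Ignoring those errors removes it.

**Corollary 4.4 (Sign rule with a dead zone).** Under the hypotheses of Theorem 4.3, change Algorithm 1 by setting $\xi_{t,i}=0$ whenever $|A_{t,i}-L|\le\epsilon L/4$. Then $\Pr[V(b_t)>\epsilon]\le e^{-\ell}$ for every $t\ge C\beta/\epsilon$.

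Appendix B proves the last three statements.

## 5 Small-Batch Analysis

### 5.1 The Sign Rule under Mini-Batch Noise

When $\epsilon\le\delta$, a single batch cannot reliably detect an error of size $\epsilon$. The rule nevertheless balances every expert.

**Theorem 5.1 (Small-batch upper bound).** Let $\mathcal D$ be $\beta$-regular, $\epsilon\le\delta$ and $0<\eta\le c\,\epsilon^2\sqrt L/(\beta\ell^7)$. Then $\Pr[V(b_t)>\epsilon]\le e^{-\ell}$ for every

$$
t\ge T_0:=\left\lceil\frac{C\ell^3}{\eta\,\epsilon\sqrt L}\right\rceil .
$$

We compare the iterates with a *mean path*, defined by the implicit recursion

$$
y_{t+1}=y_t-\eta\,\psi(g(y_{t+1})). \tag{3}
$$

The first step is a bound for the worst coordinate along this path.

**Lemma 5.2 (Radius-to-rate bound for the worst expert).** Suppose $\operatorname{sp}(y_0-z)\le R$ and $V(z)+\alpha\le\delta$, where $R,\alpha>0$. Put $k=\lceil\log_2(2d/\alpha)\rceil$. Then

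$$
V(y_n)\le V(z)+\alpha\qquad\text{for}\qquad n=k\left\lceil\frac{4kR}{c_0\eta\alpha\sqrt L}\right\rceil .
$$

Yadav et al. (2025) bound the suboptimality by the $\ell_\infty$ radius times $\|g\|_1$. We bound a one-sided suboptimality by the radius times $\sum_i(g_i-\lambda)_+$. This sum can be halved at the cost of slightly raising $\lambda$. After $k$ halvings, it is small enough to control each expert.

The second step uses the $\ell_\infty$ smoothness of log-sum-exp to track the mean path. Let $\Lambda=C_0\beta\sqrt L$.

**Lemma 5.3 (Span bound under noise).** Suppose $\eta\Lambda\le1$, and start a mean path at $y_0=b_{t}$. For each $n\ge1$, with conditional probability at least $1-2e^{-8\ell}$,

$$
\operatorname{sp}(b_{t+n}-y_n)\le18\left(\sqrt{\eta\ell/\Lambda}+n\eta\sqrt{\eta\Lambda\ell}\right).
$$

Over the whole run, this error is too large to compare loads directly. It is, however, less than half the starting radius. We therefore restart the mean path on geometrically shrinking time scales. Appendix C gives the proofs.

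### 5.2 Batch-Size Tradeoffs

A sensitive router forces a small step size, and a locally insensitive router then forces a long run.

**Theorem 5.4 (Step-size and horizon bounds).** Assume (H), and let $\kappa=\min\{1,\epsilon\sqrt L\}$. Every successful pair satisfies

$$
\eta\le\frac{C\epsilon\kappa}{\beta},\qquad T\ge\frac c{\eta\kappa},\qquad\text{and hence}\qquad T\ge c\,\frac\beta\epsilon\left(1+\frac1{\epsilon^2L}\right).
$$

The proof is in Appendix D.1. For $L\le\epsilon^{-2}$, the rule thus uses $\widetilde\Theta(\beta/\epsilon^3)$ tokens per expert in the worst case, however they are divided into batches. The number of steps falls to $\widetilde\Theta(\beta/\epsilon)$ at $L\approx\epsilon^{-2}$. It then grows as $L^{1/4}$ until it reaches $\widetilde\Theta(\beta\sqrt d/\epsilon)$.

## 6 Challenges in Extending the Analysis to a Trained Router

During training, the scores change in response to earlier routing decisions. Lemma 3.3 holds for arbitrary batches, so our argument only needs the scores to be stable over a recent window.

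**Corollary 6.1 (Slowly changing router).** Take the parameters of Theorem 5.1 and fix $t\ge T_0$. Let each batch be drawn from a distribution that may depend on the past. Suppose the load maps used in steps $t-T_0,\dots,t-1$ are within $c\epsilon/\ell^3$, uniformly in $b$ and $i$, of the load map of a $\beta$-regular $\mathcal D$ determined at time $t-T_0$. Then $\Pr[V(b_t)>\epsilon]\le e^{-\ell}$, where $V$ is computed under $\mathcal D$.

Showing that training produces such stability requires a model of the router's own updates. Dependence among the tokens of a sequence is a second difficulty. The expected sign may then differ between experts with equal loads, so its bias need not cancel.

## 7 Conclusion and Future Direction

We determined the worst-case complexity of auxiliary-loss-free load balancing with a constant step size, up to logarithmic factors. Radius control in the span, introduced for the softmax unigram model, extends to general top-$K$ routers. Sampling noise has two effects: it limits the usable step size, and it breaks up collective drifts of the biases.

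Our lower bounds concern constant step sizes, and decaying schedules may do better for small batches. The large-batch lower bound uses a starved expert, so overloads alone may disappear faster when $K$ is small. Both questions remain open.

## Appendix A. Basic Properties of Routing

Because scores lie in $[0,1]$, two facts hold at any bias $b$.

- **(O1)** If some token omits $i$, at least $K+1$ coordinates of $b$ are at least $b_i-1$.
- **(O2)** If some token selects $j$, at most $K-1$ coordinates of $b$ exceed $b_j+1$.

When both apply, $b_i-b_j\le2$.

**Proof of Lemma 3.2.** Selection of $i$ is preserved by common shifts, by raising $b_i$, and by lowering other biases. This gives the inclusions in (a). Taking $h=\operatorname{sp}(v)$ and using regularity gives (2).

The function $F$ is an average of maxima of affine functions, and $g(b)$ is a subgradient at $b$. By (2), $g$ is continuous, so it is the gradient. Shift invariance is immediate. Submodularity follows because $g_i$ is nonincreasing in $b_j$ for $j\ne i$.

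Finally, $F(b)\ge\frac dK\sum_{i\in\operatorname{Top}(b)}b_i-\sum_ib_i$. The right side is continuous, positively homogeneous, and positive for nonconstant $b$. Thus $F$ attains its minimum on $\mathbf 1^\perp$, at a point where $g=0$. There each expert is sometimes selected and sometimes omitted, so (O1) and (O2) bound the span by $2$. ∎

**Proof of Lemma 3.3.** If $b_{t,i}-b_{t,j}>2$, then every token selects $i$ or no token selects $j$. Hence $\xi_{t,i}=1$ or $\xi_{t,j}=-1$, and the difference does not increase. Any other difference increases by at most $2\eta$. ∎

**Proof of Lemma 3.4.** Let $r=1+a$, $q=rL/B$ and $Y\sim\operatorname{Bin}(B-1,q)$. Recall that $B\ge2L$. Differentiating the binomial tails gives

$$
\frac{\mathrm d}{\mathrm da}\Pr[X_a\ge L]=L\Pr[Y=L-1],\qquad\frac{\mathrm d}{\mathrm da}\Pr[X_a>L]=L\Pr[Y=L]. \tag{4}
$$

Their sum is $\psi'(a)$, so $\psi$ is nondecreasing.

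By Stirling's formula, both point probabilities are at most $C/\sqrt L$ for every $q$. This proves (a) for $r\le8$. For $r>8$, we have $\mathbb EY\ge rL/2$, so the Chernoff bound gives $\Pr[Y\le L]\le e^{-rL/16}$. Since $(1+r)Le^{-rL/16}\le C$, (a) follows.

Now let $|a|\le2\delta$, so that $r\in[1/2,3/2]$ and $q\le3/4$. Stirling's formula gives

$$
\Pr[X_a=L]\ge\frac c{\sqrt L}\,e^{-B\,\mathrm{KL}(L/B\,\|\,q)},\qquad B\,\mathrm{KL}(L/B\,\|\,q)\le\frac{a^2L}{r(1-q)}\le2 .
$$

Also $\Pr[Y=L-1]=\Pr[X_a=L]/r$ and $\Pr[Y=L]=\frac{1-L/B}{1-q}\Pr[X_a=L]$. Both derivatives in (4) are therefore at least $c\sqrt L$, which proves (b). For (c), integrate the first over $[\delta,2\delta]$ and the second over $[-2\delta,-\delta]$, and use monotonicity in $a$. ∎

## Appendix B. Proofs of the Large-Batch Upper Bounds

### B.1 Proof of Lemma 4.2

For $z\in\mathbb Z^d$ and $k\in\mathbb Z$, define

$$
y_k(z)=\eta\lceil(z+k\mathbf 1)/P\rceil .
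$$

The experts that move from $y_k$ to $y_{k+1}$ form the set $U_k=\{i:z_i+k\equiv0\pmod P\}$. Let $G_i(z)=g_i(y_{-z_i}(z))$ be the load error of expert $i$ when it moves. We seek $z$ with $G(z)\le\theta$.

The function $G_i$ is nonincreasing in $z_j$ for $j\neq i$. Moreover, since $\lceil-1/P\rceil=0$,

$$
G_i(z+e_i)=g_i(y_{k-1}(z))\qquad\text{for }i\in U_k .
$$

**Step 1: a counting inequality.** We claim that, for every $z$,

$$
X:=\sum_iG_i(z+e_i)\le d\bar\theta . \tag{5}
$$

Write $\rho_i=1+G_i(z+e_i)$. Fix a token $s$ and let $S_k=\operatorname{Top}(s+y_k)$, which has period $P$. Put $W=\bigcup_k(U_k\cap S_{k-1})$. Then $X=\frac dK\mathbb E[|W|-K]$.

Fix $k$ and let $i\in W\setminus U_k$. Let $k'>k$ be the next step at which $i$ moves. Then $i\in S_{k'-1}$. We have $y_{k'-1}\ge y_k$, with equality in coordinate $i$, so $i\in S_k$ as well. It follows that

$$
|W|-K\le|W\setminus S_k|\le|U_k\cap(S_{k-1}\setminus S_k)|\qquad\text{for every }k. \tag{6}
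$$

Let $\tau_k$ be the $(K+1)$-st largest coordinate of $s+y_k$. This sequence is nondecreasing and rises by $\eta$ per period. With $h=4\eta/P$, at least $3P/4$ steps in a period satisfy $\tau_k-\tau_{k-1}<h$. At such a step, each $i\in S_{k-1}\setminus S_k$ has

$$
s_i+y_{k-1,i}\le s_i+y_{k,i}\le\tau_k<\tau_{k-1}+h .
$$

Thus $i$ is selected at $y_{k-1}$ but not at $y_{k-1}-he_i$. Averaging (6) over these steps gives

$$
|W|-K\le\frac4{3P}\sum_{k=1}^P\sum_{i\in U_k}\mathbb 1\big[i\in S_{k-1}\setminus\operatorname{Top}(s+y_{k-1}-he_i)\big].
$$

By regularity, $r_i(y_{k-1})-r_i(y_{k-1}-he_i)\le\beta h(1+\rho_i)$ for $i\in U_k$. Taking expectations yields

$$
X\le\frac{16\beta\eta}{3P^2}\sum_i(1+\rho_i)\le\frac29\bar\theta\,(2d+X).
$$

Since $\bar\theta<1$, this proves (5).

**Step 2: finding the schedule.** Start from $z=0$. Call $i$ a *violator* if $G_i(z)>\theta_i$. In each round, decrease $z_i$ by one for all violators simultaneously.

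Every expert that has been decreased satisfies $G_i(z+e_i)>\theta_i$. Indeed, let $z'$ be the vector just before its latest decrease. Then $z+e_i\le z'$, with equality in coordinate $i$, so $G_i(z+e_i)\ge G_i(z')$. By (5), some expert $j$ is therefore never a violator, and $z_j=0$ throughout.

Let $i$ be a violator in some round, and put $w=\eta z/P$. Coordinate differences of each $y_k(z)$ are within $\eta$ of those of $w$. When $j$ moves, its load is less than $2\le d/K$. By (O1), at least $K+1$ coordinates of $w$ are at least $w_j-1-\eta$. When $i$ moves, its load is positive. By (O2), at most $K-1$ coordinates exceed $w_i+1+\eta$. Hence $w_i\ge-2-2\eta$.

The procedure therefore terminates. At termination $G(z)\le\theta$, and $\operatorname{sp}(y_k)\le2+4\eta\le4$.

**The nonincreasing schedule.** Use $y_k(z)=-\eta\lceil(z+k\mathbf 1)/P\rceil$, $G_i(z)=-g_i(y_{-z_i}(z))$ and $\rho_i=1-G_i(z+e_i)$. Applying the argument for (6) to complements gives

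$$
K-|W|\le|U_k\cap(S_k\setminus S_{k-1})| .
$$

Let $\tau_k$ now be the $K$-th largest coordinate. If $\tau_{k-1}-\tau_k<h$, each expert counted on the right is omitted at $y_{k-1}$ and selected at $y_{k-1}+he_i$. Since $\beta h\le1$, this raises its load by at most $2\beta h(1+\rho_i)$. We obtain $X\le\frac49\bar\theta(2d-X)$, which again implies (5). Step 2 applies with (O1) and (O2) exchanged, because a violator has load below $1$ and a non-violator has positive load. ∎

### B.2 Proof of Theorem 4.3

The hypothesis on $L$ implies $\delta\le\epsilon$. Set

$$
P=\left\lceil2\sqrt{\frac{\epsilon}{\max\{\delta,\epsilon/d\}}}\right\rceil,\qquad Q=\lceil C\ell\rceil,\qquad T=QP\lceil8/\eta\rceil .
$$

Fix $t\ge T$, and consider the window from $t_0=t-T$ to $t$.

If $|g_i|\ge\epsilon/2$ at a step, the observed sign differs from $\operatorname{sign}(g_i)$ with conditional probability at most $e^{-\epsilon^2L/12}$. Let $\mathcal E$ be the event that no such error occurs in the window.

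**Staying below $\epsilon$.** On $\mathcal E$, once $g_i\le\epsilon$, this inequality persists. If $g_i\ge\epsilon/2$, expert $i$ takes the largest possible downward step, and Lemma 3.2(a) shows that its load does not increase. Otherwise, (2) shows that its load increases by at most

$$
(2+\epsilon/2)(e^{2\beta\eta}-1)\le\epsilon/2 .
$$

**Getting below $\epsilon$.** Fix an expert $i_0$. Apply Lemma 4.2 with $\theta_{i_0}=\epsilon$ and $\theta_i=\delta$ for $i\ne i_0$. Our $P$ is admissible because $\bar\theta\ge\max\{\delta,\epsilon/d\}$.

The sequence $x_n=b_n+n\eta\mathbf 1$ is nondecreasing and lies in $\eta\mathbb Z^d$. By Lemma 3.3, we can shift the schedule by an integer multiple of $\eta\mathbf 1$ so that

$$
y_0\le x_{t_0}\le y_0+7\cdot\mathbf 1 .
$$

Divide the window into blocks of $Q$ steps, numbered from $0$. Stop when $g_{i_0}\le\epsilon$ first holds.

Suppose $x\ge y_k$ at the start of block $k$, and let $i$ be an expert that moves from $y_k$ to $y_{k+1}$. As long as $x_i=y_{k,i}$, we have $g_i(x)\le g_i(y_k)\le\theta_i$. For $i=i_0$, this triggers the stop. For any other $i$, Lemma 3.4(c) shows that $x_i$ increases with conditional probability at least $c_0$ at each step. Any increase is at least $\eta$. Thus, except with probability $d(1-c_0)^Q$, we either stop or end the block with $x\ge y_{k+1}$.

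If all blocks succeeded without a stop, we would have $x_{t,i_0}\ge y_{0,i_0}+8>x_{t_0,i_0}$. On $\mathcal E$, however, $x_{i_0}$ is constant before the stop. So the stop occurs, and $g_{i_0}(b_t)\le\epsilon$.

The bound $g_{i_0}(b_t)\ge-\epsilon$ follows in the same way from the nonincreasing schedule and $x_n=b_n-n\eta\mathbf 1$. Over all experts, the failure probability is at most

$$
dTe^{-\epsilon^2L/12}+2d^2P\lceil8/\eta\rceil(1-c_0)^Q .
$$

Each of $d$, $P$ and $1/\eta$ is at most $e^{C\ell}$. Choosing first the constant in $Q$, and then the constant in the hypothesis on $L$, makes this at most $e^{-\ell}$. ∎

**Proof of Corollary 4.4.** Lemma 3.3 still holds, since loads $0$ and $B$ lie outside the dead zone. Except with probability $e^{-c\epsilon^2L}$ per expert and step, $g_i\ge\epsilon/2$ implies $\xi_i=1$, and $g_i\le\epsilon/8$ implies $\xi_i\le0$. The reflected statements also hold. When $\xi_i\le0$, the shifted coordinate $x_i$ increases by at least $\eta$. The preceding proof therefore applies with $\theta_i=\epsilon/8$ for $i\ne i_0$, $P=4$ and $Q=1$. ∎

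## Appendix C. Proofs of the Small-Batch Upper Bounds

Equation (3) has a solution by Brouwer's theorem on the cube $y_t+[-\eta,\eta]^d$. Suppose $y',z'$ are successors of $y,z$, and let $i$ maximize $y'_i-z'_i$. Lemma 3.2(a) gives $g_i(y')\ge g_i(z')$, so $y_i'-z_i'\le y_i-z_i$. The same argument applies to the minimum. Hence successors are unique, and

$$
\operatorname{sp}(y'-z')\le\operatorname{sp}(y-z). \tag{7}
$$

### C.1 Proof of Lemma 5.2

For $0\le\lambda\le\delta$, define

$$
F_\lambda(x)=F(x)-\lambda\sum_ix_i,\qquad M_\lambda(x)=\sum_i(g_i(x)-\lambda)_+,\qquad\Phi_\lambda(x)=\sup_{v\le x}\,[F_\lambda(x)-F_\lambda(v)].
$$

The function $F_\lambda$ is convex and submodular. Both $M_\lambda$ and $\Phi_\lambda$ are nonnegative and invariant under common shifts.

For one step of (3), write $x=y_t$, $x'=y_{t+1}+\eta\psi(\lambda)\mathbf 1$ and $g'=g(x')$. Then

$$
x-x'=\eta\,(\psi(g')-\psi(\lambda)\mathbf 1).
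$$

This vector is nonnegative on $S=\{i:g_i'>\lambda\}$ and nonpositive elsewhere.

**Step 1: the excess is monotone.** Move from $x'$ to $x$ by first raising the coordinates in $S$ and then lowering the others. The first move cannot increase a load outside $S$. The second cannot decrease a load in $S$. Since the total load is constant, neither move decreases the total on $S$. Hence

$$
M_\lambda(y_t)\ge\sum_{i\in S}(g_i(x)-\lambda)\ge M_\lambda(y_{t+1}). \tag{8}
$$

**Step 2: descent.** For any $v\le x'$, submodularity and convexity give

$$
\begin{aligned}
\Phi_\lambda(x)&\ge F_\lambda(x)-F_\lambda(v\wedge x)\ge F_\lambda(v\vee x)-F_\lambda(v)\\
&\ge F_\lambda(x')-F_\lambda(v)+\langle g'-\lambda\mathbf 1,\,(v\vee x)-x'\rangle .
\end{aligned}
$$

On $S$, we have $v\vee x=x$. Off $S$, both factors in the inner product are nonpositive. Taking the supremum over $v$ yields

$$
\Phi_\lambda(y_t)\ge\Phi_\lambda(y_{t+1})+\eta\sum_{i\in S}(g_i'-\lambda)(\psi(g_i')-\psi(\lambda)).
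$$

If $\Delta>0$ and $\lambda+\Delta\le\delta$, Lemma 3.4(b) then gives

$$
\Phi_\lambda(y_t)\ge\Phi_\lambda(y_{t+1})+c_0\eta\Delta\sqrt L\,M_{\lambda+\Delta}(y_{t+1}). \tag{9}
$$

**Step 3: the radius bound.** Let $(z_t)$ be the mean path from $z$, and let $\lambda\ge V(z)$. By (8), $g(z_t)\le\lambda\mathbf 1$. By (7), some shift $w$ of $z_t$ satisfies $w\le y_t\le w+R\mathbf 1$.

For $v\le y_t$, convexity at $w$ gives $F_\lambda(v\wedge w)\ge F_\lambda(w)$. Submodularity then gives $F_\lambda(v)\ge F_\lambda(v\vee w)$. Since $0\le y_t-(v\vee w)\le R\mathbf 1$, convexity at $y_t$ yields

$$
\Phi_\lambda(y_t)\le R\,M_\lambda(y_t). \tag{10}
$$

**Step 4: iteration over levels.** Put $\Delta=\alpha/(2k)$ and $m=n/k$. Sum (9) over $m$ steps, and apply (8) and (10):

$$
M_{\lambda+\Delta}(y_{t+m})\le\frac{R}{c_0m\eta\Delta\sqrt L}\,M_\lambda(y_t)\le\frac12M_\lambda(y_t).
$$

Start at $\lambda=V(z)$, where $M_\lambda(y_0)\le d$. After $k$ repetitions,

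$$
\max_ig_i(y_n)\le V(z)+k\Delta+2^{-k}d\le V(z)+\alpha .
$$

For the lower bound on $g_i(y_n)$, apply the same proof to the path $-y_t$, the objective $x\mapsto F(-x)$, and the response $a\mapsto-\psi(-a)$. These have all the properties used above. ∎

### C.2 Proof of Lemma 5.3

Let $H_i(b)=\psi(g_i(b))$. By regularity and Lemma 3.4(a), $H_i$ is $\Lambda$-Lipschitz in $b_i$. Put $D_j=b_{t+j}-y_j$. Lemma 3.2(a) and $\operatorname{sp}(y_{j+1}-y_j)\le2\eta$ give

$$
H_i(y_{j+1})-H_i(b_{t+j})\le2\Lambda\eta+\Lambda\Big(\max_aD_{j,a}-D_{j,i}\Big).
$$

The left side, multiplied by $\eta$, is the conditional mean of $D_{j+1,i}-D_{j,i}$. Also $\|D_{j+1}-D_j\|_\infty\le2\eta$.

Define $\Psi(D)=h\log\sum_ie^{D_i/h}$, with $h=\sqrt{\eta/(\Lambda\ell)}$. Its gradient is $\pi=\operatorname{softmax}(D/h)$. Its Hessian satisfies $v^\top\nabla^2\Psi\,v=\operatorname{Var}_\pi(v)/h\le\|v\|_\infty^2/h$. Since the entropy of $\pi$ is at most $\log d\le\ell$,

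$$
\max_iD_i\le\Psi(D)\le\langle\pi,D\rangle+h\ell .
$$

The conditional mean of $\Psi(D_{j+1})-\Psi(D_j)$ is therefore at most

$$
2\Lambda\eta^2+\eta\Lambda h\ell+2\eta^2/h\le5\eta\sqrt{\eta\Lambda\ell}. \tag{11}
$$

Each increment lies in $[-2\eta,2\eta]$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-8\ell}$,

$$
\max_iD_{n,i}\le h\ell+5n\eta\sqrt{\eta\Lambda\ell}+8\eta\sqrt{n\ell}\le9\left(\sqrt{\eta\ell/\Lambda}+n\eta\sqrt{\eta\Lambda\ell}\right).
$$

The last step uses the arithmetic–geometric mean inequality. The same bound holds for $-D_n$. ∎

### C.3 Proof of Theorem 5.1

Let $R_j=5\cdot2^{-j}$, and let $J$ be the least index with $R_J\le\epsilon/(8\beta)$. Then $J\le C\ell$. Put $\alpha=\epsilon/(2J)$. For $j<J$, let $n_j$ be the horizon of Lemma 5.2 with radius $R_j$.

The hypotheses give $\eta\Lambda\le1$ and $\eta\alpha\sqrt L\le\epsilon/(16\beta)\le R_j$. Hence

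$$
n_j\le\frac{C\ell^3R_j}{\eta\epsilon\sqrt L},\qquad\sum_{j<J}n_j\le T_0 .
$$

Consider consecutive stages of lengths $n_0,\dots,n_{J-1}$ that end at time $t$. We claim that the iterate $b$ at the start of stage $j$ has a companion $z_j$ with

$$
V(z_j)\le j\alpha,\qquad\operatorname{sp}(b-z_j)\le R_j .
$$

For $j=0$, take $z_0=b^\star$ and use Lemmas 3.2(c) and 3.3.

Given the claim for $j$, run the mean path from $b$ for $n_j$ steps and call its endpoint $z_{j+1}$. Lemma 5.2 gives $V(z_{j+1})\le(j+1)\alpha$. Since $R_j>\epsilon/(8\beta)$, the error in Lemma 5.3 is at most

$$
CR_j\sqrt{\frac{\eta\beta\ell^7}{\epsilon^2\sqrt L}}\le\frac{R_j}4\le R_{j+1}.
$$

This proves the claim for $j+1$. The total failure probability is at most $2Je^{-8\ell}\le e^{-\ell}$.

At time $t$, we have $V(z_J)\le\epsilon/2$ and $\operatorname{sp}(b_t-z_J)\le\epsilon/(8\beta)$. By (2),

$$
V(b_t)\le\epsilon/2+(2+\epsilon/2)(e^{\epsilon/8}-1)\le\epsilon .\qquad∎
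$$

**Proof of Corollary 6.1.** Condition on the history at time $t-T_0$, and define the mean paths using $\mathcal D$. A load perturbation of size $\nu$ adds at most $C_0\eta\nu\sqrt L$ to (11). The error in stage $j$ thus increases by at most $C\ell^3R_j\nu/\epsilon$. For $\nu\le c\epsilon/\ell^3$, this is at most $R_j/4$, so the total is still at most $R_{j+1}$. ∎

## Appendix D. Proofs of the Lower Bounds

Assume (H), and let $(\eta,T)$ be successful. Throughout this appendix, $\zeta$ is a $(\beta/2)$-noise, so its coordinates lie in $[0,1/8]$.

A *private token* of expert $i$ has scores $\frac12e_i+\zeta$. It goes to $i$ whenever $\operatorname{sp}(b)\le1/4$.

### D.1 Proof of Theorem 5.4

**A sensitive router.** Take $s=\zeta$. Let $i$ and $j$ have the largest and smallest biases, and put $h=b_i-b_j$. Write $\overline G(a)=\Pr[\zeta_1>a]$ and $N_j=\max_{k\ne j}(\zeta_k+b_k)$.

The variable $N_j$ stochastically dominates $N_i$, and $N_j-b_j\ge h$. By (1), $\overline G(a-h)\ge e^{\beta h/2}\,\overline G(a)$ for $a\ge h$. Therefore

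$$
r_i(b)=d\,\mathbb E\overline G(N_i-b_i)\ge d\,\mathbb E\overline G(N_j-b_j-h)\ge e^{\beta h/2}\,r_j(b).
$$

It follows that $V(b)\ge\tanh(\beta h/4)$. With $Z_t=\min\{1,\beta\operatorname{sp}(b_t)\}$, success implies $\mathbb EZ_t\le C\epsilon$ for $t\ge T$. Hence, for all $n\ge1$,

$$
\mathbb E\min\{1,\beta\operatorname{sp}(b_{T+n}-b_T)\}\le C\epsilon . \tag{12}
$$

By Lemma 3.4(c), $A_{T,1}\ne L$ with probability at least $c_0$. In that case, some expert is overloaded and another is underloaded, so $\operatorname{sp}(b_{T+1}-b_T)=2\eta$. For small $\epsilon$, (12) gives $\eta\le C\epsilon/\beta$. This is the claimed bound when $\epsilon^2L$ is at least a constant.

For the remaining case, let $\xi_t^0$ be the signs that batch $t$ would produce with zero biases. Put $h=\operatorname{sp}(b_t)$. Both $\xi_{t,i}$ and $\xi^0_{t,i}$ lie between the signs produced by the biases $-he_i$ and $he_i$. Thus, for $t\ge T$,

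$$
\mathbb E|\xi_{t,i}-\xi_{t,i}^0|\le\mathbb E\min\{2,2\Lambda h\}\le C\epsilon\sqrt L . \tag{13}
$$

The variables $W_t=\xi^0_{t,1}-\xi^0_{t,2}$ are independent, identically distributed, symmetric, and bounded by $2$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). At zero bias, this gives

$$
\Pr[A_1>L,\ A_2<L]\ge\Pr[A_1>L]\Pr[A_2<L]\ge c_0^2 .
$$

So $W_t$ has variance at least $c$. By the Paley–Zygmund inequality, there is an absolute $c_1>0$ such that any sum of $n$ of the $W_t$ has magnitude at least $c_1\sqrt n$ with probability at least $c_1$.

Take $n=\lfloor c_2/(\epsilon^2L)\rfloor$ for a sufficiently small absolute $c_2$. We may assume $n\ge1$. By (13) and Markov's inequality, replacing $\xi^0$ by $\xi$ changes the sum over steps $T,\dots,T+n-1$ by more than $c_1\sqrt n/2$ with probability at most $c_1/2$. Therefore

$$
\Pr\big[\operatorname{sp}(b_{T+n}-b_T)\ge c_1\eta\sqrt n/2\big]\ge c_1/2 .
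$$

Now (12) gives $\beta\eta\sqrt n\le C\epsilon$. In both cases, $\eta\le C\epsilon\kappa/\beta$.

**A locally insensitive router.** Use only private tokens. Give experts $1$ and $2$ probabilities $(1-4\epsilon)/d$ and $(1+4\epsilon)/d$, and give every other expert $1/d$.

Until its span exceeds $1/4$, the process $b_t+t\eta\psi(0)\mathbf 1$ agrees with the random walk obtained by always sending tokens to their owners. By Lemma 3.4(a), each coordinate of this walk has drift at most $C\eta\kappa$ per step in magnitude.

Let $n=\lfloor c_3/(\eta\kappa)\rfloor$, with $c_3$ small enough that the total drift is at most $1/16$. Since $n\eta^2\le Cc_3\epsilon/\beta$, the maximal form of Hoeffding's inequality shows that some centered coordinate reaches magnitude $1/16$ by time $n$ with probability at most

$$
2d\exp\left(-\frac1{512n\eta^2}\right)\le2de^{-\beta}\le\frac12 .
$$

Otherwise, the span stays below $1/4$ and $V(b_n)=4\epsilon$. Thus $\mathbb EV(b_n)\ge2\epsilon$, and $T\ge n+1\ge c_3/(\eta\kappa)$. ∎

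### D.2 Proof of Theorem 4.1

Theorem 5.4 gives $\eta\le C\epsilon/\beta\le1/16$ and $T\ge c/\eta\ge c\beta/\epsilon$. Put $\gamma=4\sqrt{\ell/L}$. If $\gamma>\epsilon$ or $1/\eta>\beta d/\epsilon$, these bounds already prove the theorem. Assume neither holds, and define

$$
m_\star=\sqrt{\frac{\beta\eta}{8(\gamma+4\epsilon/d)}}\le C\sqrt d .
$$

It suffices to show $T\ge cm_\star/\eta$, because

$$
\frac{m_\star}\eta\ge c\,\frac\beta\epsilon\sqrt{\frac{\epsilon}{\gamma+\epsilon/d}}\ge c\,\frac\beta\epsilon\min\left\{(\epsilon^2L/\ell)^{1/4},\sqrt d\right\}.
$$

If $m_\star$ is below a sufficiently large absolute constant, this follows from $T\ge c/\eta$. Otherwise, $m=\lfloor m_\star\rfloor$ satisfies $2\le m\le d-1$.

**The router.** Form $J=\lfloor(d-1)/m\rfloor\ge d/(4m)$ disjoint groups of $m$ experts, none containing expert $1$. Let $\omega=(4\epsilon+d\gamma)/J$, so that

$$
2\gamma\le\omega\le4m(\gamma+4\epsilon/d).
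$$

Private tokens of expert $1$ have probability $(1-\gamma-4\epsilon)/d$. Those of each other expert have probability $(1-\gamma)/d$. Each group also has *shared tokens*, of probability $\omega/d$. These probabilities sum to one.

A shared token gives member $k\in\{0,\dots,m-1\}$ of its group the score

$$
\frac12+2\eta\left(1-\frac km\right)+\frac\eta m\,u_k,
$$

where the $u_k$ are independent and uniform on $[0,1]$. It gives each expert $i$ outside the group the independent score $\zeta_i$.

**Regularity.** Write $1+r_i=p_i+q_i$, where $q_i$ is the load from shared tokens of the group of $i$, if it has one. Condition on all randomness except the noise in $s_i$. By (1), $\log p_i$ is $(\beta/2)$-Lipschitz in $b_i$. The function $q_i$ is Lipschitz with constant $\omega m/\eta\le\beta/2$. Since $p_i\ge1$, the router is $\beta$-regular.

**The trajectory.** Let $t_\star=m\lfloor1/(8\eta)\rfloor$. We show by induction that, if all earlier observed signs agreed with the signs of $g$, then at time $t\le t_\star$ exactly member $t\bmod m$ of each group has $g_i>0$.

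Under the induction hypothesis, the vector $b_t-t\eta\mathbf 1$ is zero outside the groups. For member $k$, it equals $-2\eta$ times the number of earlier steps congruent to $k$ modulo $m$. Its span is at most $2\eta\lceil t/m\rceil\le1/4$. Hence private tokens go to their owners, and shared tokens stay in their groups.

Let $t_k$ be the first time at or after $t$ that is congruent to $k$. Up to a common constant, the biased shared score of member $k$ is

$$
-\frac{2\eta}{m}\,t_k+\frac\eta m\,u_k .
$$

The member with $t_k=t$ wins all shared tokens and has load $1-\gamma+\omega\ge1+\gamma$. Every other expert has load at most $1-\gamma$. This completes the induction.

Along this trajectory, each observed sign is wrong with probability at most $e^{-\gamma^2L/4}=e^{-4\ell}$. Since $dt_\star\le e^{3\ell}$, all signs before $t_\star$ are correct with probability at least $1/2$. Expert $1$ then has load below $1-4\epsilon$ at time $t_\star$. Therefore $\mathbb EV(b_{t_\star})\ge2\epsilon$, and $T>t_\star\ge m/(16\eta)$. ∎

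## Appendix E. Proof of Theorem 3.5

The lower bound follows from Theorems 4.1 and 5.4.

For the upper bound, apply Theorem 4.3 with accuracy $\epsilon/2$ if its hypothesis on $L$ holds. The horizon is then at most $C\ell\,\Gamma$.

Otherwise, apply Theorem 5.1 with accuracy $\epsilon'=\min\{\epsilon/2,\delta\}\ge c\epsilon/\sqrt\ell$ and the largest allowed step size. The horizon is at most $C\ell^{10}\beta/(\epsilon'^3L)$. If $\epsilon'=\epsilon/2$, this is at most $C\ell^{10}\Gamma$. If $\epsilon'=\delta$, it is at most $C\ell^{11}\beta/\epsilon\le C\ell^{11}\Gamma$.

In each case, at every later time $t$, we have $V(b_t)\le\epsilon/2$ except with probability at most $\epsilon/(2d)$. Since $V\le d$, it follows that $\mathbb EV(b_t)\le\epsilon$. ∎
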